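# A Dichotomy for Detecting a Single Possible Manipulator under Additive Margin Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter is a possible manipulator if she has another ballot that would have elected a different candidate and that ranks this candidate below the current winner. Dey, Misra and Narahari introduced this notion. They showed that one possible manipulator can be detected in polynomial time under scoring rules, maximin and Bucklin, and that under Borda the same is true of coalitions of any size.

We study how far these results extend over the *additive margin rules*. Such a rule awards $g(t)$ points for a pairwise contest with margin $t$, where $g$ is a fixed nondecreasing, nonconstant, efficiently computable function, and it breaks ties lexicographically. A single voter can manipulate each of these rules in polynomial time. We prove that detecting a single possible manipulator is in $\mathsf P$ if the positive values of $g(t+1)-g(t-1)$ depend only on the parity of $t$, and is $\mathsf{NP}$-complete otherwise. For Copeland$^\alpha$, the problem is therefore in $\mathsf P$ when $\alpha\in\{0,\frac12,1\}$ and $\mathsf{NP}$-complete for every other rational $\alpha\in[0,1]$. We also prove that searching for a coalition, with its size bound in the input, is $\mathsf{NP}$-complete for every additive margin rule except Borda. Finally, we settle a case left open by Dey et al.: under maximin, testing a given coalition of two voters is $\mathsf{NP}$-complete when no alternative winner is specified.

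**Keywords:** Computational social choice, manipulation, detection, Copeland, dichotomy

## 1 Introduction

A group that disagrees often decides by voting. Each member ranks the candidates, and a voting rule turns the rankings into a winner. With three or more candidates, every unanimous and nondictatorial rule sometimes rewards a voter for submitting a false ranking [Gibbard, 1973, Satterthwaite, 1975].

Dey et al. [2015] proposed to look for traces of such manipulation after the election. Suppose that $x$ has won. A voter is a *possible manipulator* if she might truly hold a ranking that places $x$ above some candidate $y$ and that would have elected $y$. The definition for a coalition is analogous.

For one voter, detection has the same complexity as manipulation under every rule that Dey et al. examine. Both are easy for scoring rules, maximin and Bucklin, and both are hard for STV. For coalitions, they show that detection is easy under Borda, although manipulation by two voters is $\mathsf{NP}$-complete [Betzler et al., 2011, Davies et al., 2011]. We find the exact limits of both kinds of tractability within a family of rules that contains Borda and Copeland.

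### 1.1 Related Work

The closest work is that of Dey et al. [2015], whose four problems we use unchanged. For maximin, they prove hardness when the alternative winner $y$ is given and leave the other case open. That case is still listed as open in [Dey, 2017].

Bartholdi et al. [1989] gave a greedy algorithm for manipulation by one voter. It applies to all additive margin rules, and our algorithm builds on it. Manipulation of Copeland becomes hard with second-order tie-breaking [Bartholdi et al., 1989], with randomized tie-breaking [Obraztsova and Elkind, 2011], and with two manipulators when $\alpha\ne\frac12$ [Faliszewski et al., 2008, 2010]. Our main hardness result has one voter and does not depend on how tied scores are resolved.

Detection with a given $y$ is a special case of the possible winner problem. The hardness proofs for that problem under Copeland in [Xia and Conitzer, 2011, Dey and Misra, 2017] use many incomplete votes. Our single-voter instances have one incomplete vote, which specifies one comparison. The search problems resemble bribery and the margin of victory, both hard for Copeland [Faliszewski et al., 2009, Xia, 2012], but those problems do not restrict the replacement votes. The value of a tie also decides the complexity of elimination in sports leagues [Bernholt et al., 1999, Kern and Paulusma, 2001]. There the remaining matches are independent, whereas here one ranking determines them all.

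We borrow three techniques. We realize margins as in [McGarvey, 1953]. We adjust scores with padding candidates, as Faliszewski et al. [2009] do for Copeland. Our maximin reduction adapts the use of disjoint paths by Xia et al. [2009].

### 1.2 Motivation

The single-voter algorithms of Dey et al. fix a few features of the unknown vote and fill in the rest greedily. Detection adds only one requirement to manipulation, namely that $x$ stay above $y$. One might therefore expect these algorithms to extend to every rule that the greedy method can manipulate.

The question matters to an authority choosing a rule, since a rule that is easy to manipulate and hard to audit is a poor choice. We show that familiar rules have this defect. If a pairwise tie earns one point and a win earns two, a single suspect can be checked efficiently. If a win earns three, the check is $\mathsf{NP}$-complete.

### 1.3 Contributions

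In the problems CPM and CPMW a coalition of $c$ suspects is given. In CPMS and CPMSW we search for a coalition of at most $k$ voters. The letter W indicates that $y$ is given. Votes are unweighted, the number of candidates is unbounded, and ties are broken lexicographically.

The *steps* of $g$ are the numbers $g(t+1)-g(t-1)$. We call $g$ *uniform* if its positive steps depend only on the parity of $t$. We prove the following.

- For uniform $g$, all four problems are in $\mathsf P$ for one voter [Theorem 1].
- For nonuniform $g$, all four problems are $\mathsf{NP}$-complete for one voter [Theorem 3]. This covers Tideman's approximation of Dodgson's rule and Copeland$^\alpha$ for rational $\alpha\notin\{0,\frac12,1\}$ [Corollary 1].
- With $k$ in the input, CPMS and CPMSW are $\mathsf{NP}$-complete for every additive margin rule other than Borda [Theorem 2 and Corollary 2].
- CPM for maximin is $\mathsf{NP}$-complete for every fixed $c\ge2$ [Theorem 4].

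| Voting rule | All four problems, one voter | CPM and CPMW | CPMS and CPMSW |
|---|---|---|---|
| Borda | $\mathsf P$ † | $\mathsf P$ † | $\mathsf P$ † |
| Other uniform rules | $\mathsf P$ | – | $\mathsf{NPC}$ |
| Nonuniform rules | $\mathsf{NPC}$ | $\mathsf{NPC}$ | $\mathsf{NPC}$ |
| Maximin | $\mathsf P$ † | $\mathsf{NPC}$ († for CPMW) | – |

**Table 1.** $\mathsf{NPC}$ means $\mathsf{NP}$-complete. A dagger marks a result of Dey et al. [2015], and a dash marks a case not treated here.

*Organization.* Section 2 defines the rules and Section 3 the problems. Section 4 contains the results and their proofs. Section 5 lists what remains open.

## 2 Preliminaries

An election has $m$ candidates and $n$ voters. A *vote* is a linear order $\succ$ of the candidates, and a *profile* lists one vote per voter. The *margin* $D(a,b)$ is the number of voters who rank $a$ above $b$ minus the number who rank $b$ above $a$. Every margin has the parity of $n$. Whenever we prescribe $D(a,b)$, we also set $D(b,a)=-D(a,b)$.

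Each rule below assigns a score $\mathrm{sc}(a)$ to every candidate. Among the candidates of highest score, the first in a fixed tie-breaking order wins. Scores do not depend on names, so a reduction may choose where its candidates stand in this order.

- **Additive margin rules.** Fix a nondecreasing, nonconstant function $g:\mathbb Z\to\mathbb Q$ such that $g(t)$ is computable in time polynomial in $|t|$. Then $\mathrm{sc}(a)=\sum_{b\ne a}g(D(a,b))$.
- **Maximin.** Here $\mathrm{sc}(a)=\min_{b\ne a}D(a,b)$.

**Definition 1.** The *step* of $g$ at $t$ is $d(t)=g(t+1)-g(t-1)\ge0$. The function $g$ and its rule are *uniform* if $d(t)=d(t')$ whenever $t\equiv t'\pmod 2$ and both steps are positive. They are *affine* if $d(t)=d(t')$ whenever $t\equiv t'\pmod 2$.

Table 2 gives examples. The last two are approximations of Dodgson's rule, studied in [McCabe-Dansted et al., 2008].

| Rule | $g(t)$ | Steps at even $t$ | Steps at odd $t$ |
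|---|---|---|---|
| Borda | $t$ | $2$ | $2$ |
| Copeland$^\alpha$ | $0,\alpha,1$ for $t<0,\ t=0,\ t>0$ | $0,1$ | $0,\alpha,1-\alpha$ |
| Tideman | $\min(t,0)$ | $0,1,2$ | $0,2$ |
| Dodgson Quick | $\min(\lfloor t/2\rfloor,0)$ | $0,1$ | $0,1$ |

**Table 2.** Some additive margin rules.

## 3 Problem Formulation

The following definitions are those of Dey et al. [2015]. We always write $x$ for the *current winner*, that is, the winner of the reported profile.

**Definition 2.** A set $M$ of voters is a *coalition of possible manipulators against* $y\ne x$ if the votes of $M$ can be replaced so that every new vote ranks $x$ above $y$ and $y$ wins. We call the new votes a *witness*.

**Definition 3. (CPMW and CPM Problems)** In CPMW, the input is a profile, a set $M$ of $c$ voters and a candidate $y$. The question is whether $M$ is a coalition of possible manipulators against $y$. In CPM, no $y$ is given, and the question is whether this holds for some $y$.

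**Definition 4. (CPMSW and CPMS Problems)** These are obtained from CPMW and CPM, respectively, by giving an integer $k$ in place of $M$. The question is whether some $M$ with $|M|\le k$ has the required property.

The phrase "for one voter" means $c=1$ or $k=1$, as appropriate.

### 3.1 Discussion

For our rules, all four problems are in $\mathsf{NP}$, since a witness can be checked by computing the winner. A hardness proof for CPM or CPMS has an extra obligation. It must exclude witnesses against every candidate, and for CPMS it must do so for every small coalition.

Fix one voter, and let $D_0$ denote the margins of the other votes. Define the *loss* $\ell(a,b)=d(D_0(a,b))$. If the voter casts $\succ$, an additive margin rule gives

$$\mathrm{sc}(a)=B_0(a)-\sum_{b\succ a}\ell(a,b),\qquad B_0(a)=\sum_{b\ne a}g(D_0(a,b)+1).\tag{1}$$

The score of $a$ thus depends only on the set of candidates above $a$, and it cannot rise when this set grows. This is the condition under which the greedy algorithm of Bartholdi et al. [1989] solves manipulation by one voter.

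**Proposition 1.** *Every affine additive margin rule is the Borda rule.*

*Proof.* The function $g$ has a constant slope on the even integers and a constant slope on the odd integers. Since $g$ is nondecreasing, the slopes agree. Since $g$ is nonconstant, they are positive. All margins of a profile have one parity, so the rule maximizes $\sum_bD(a,b)$, as Borda does. ∎

## 4 Results

Our reductions use two tools. The first realizes prescribed margins.

**Lemma 1** [McGarvey, 1953]**.** *Take any vote that ranks $a$ immediately above $b$. Form its partner by reversing it and then exchanging $a$ and $b$. Adding both votes raises $D(a,b)$ by $2$ and affects no other pair of candidates. Hence a profile of $n$ votes can be extended to one with any prescribed margins that have the parity of $n$. The time needed is polynomial in $m$, $n$ and the largest prescribed margin.*

We will use the freedom to choose the first vote of each added pair. The second tool prevents auxiliary candidates from winning.

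**Lemma 2.** *Consider an additive margin rule, an integer $t$ with $d(t)>0$, and an integer $r\ge0$. Let margins with the parity of $t+1+r$ be prescribed on a set $C$, and let $\emptyset\ne A\subseteq C$. We can add candidates, called sinks, and prescribe their margins with the same parity and with absolute value at most $|t|+1+3r$, so that:*

1. *all members of $A$ have the same prescribed margin against every sink;*
2. *if every margin of a profile is within $r$ of its prescribed value, then all candidates of highest score belong to $A$.*

*The number of sinks is $O(1+|C|G/d(t))$, where $G$ bounds $|g|$ on the integers within $r$ of a prescribed margin.*

*Proof.* Put $\theta=t-1-r$ and $\Theta=|t|+1+3r$. Add three blocks $Z_0,Z_1,Z_2$ of $\zeta$ sinks each. Members of $A$ have margin $\Theta$ against all sinks, and members of $C\setminus A$ have margin $\theta$. Members of $Z_i$ have margin $\theta$ against $Z_{i+1}$, with indices modulo 3. Inside a block, use $\pm\theta$ arbitrarily.

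Consider a profile as in the second assertion, and write $g^*=g(\Theta-r)$. A member of $A$ scores at least $3\zeta g^*-|C|G$.

Any other candidate receives at most $g(|\theta|+r)\le g^*$ from each sink other than itself. From each sink of some full block, it receives at most $g(t-1)\le g^*-d(t)$. Its score is therefore at most $3\zeta g^*-\zeta d(t)+(|C|+1)G$. It suffices to take $\zeta>(2|C|+1)G/d(t)$. ∎

### 4.1 Uniform Margin Rules

Consider CPMW for one voter under a uniform rule, with the notation of (1). All margins $D_0(a,b)$ have the same parity, so all losses lie in $\{0,\lambda\}$ for some $\lambda>0$. Let

$$Y=\{b\notin\{x,y\}:\ell(y,b)=\lambda\}.$$

Call a witness *normal* if it ranks all of $Y$ below $y$.

**Lemma 3.** *If a witness exists, then a normal witness exists.*

*Proof.* Suppose that a witness ranks some $b\in Y$ above $y$. Move $b$ to the position immediately below $y$. By (1), $y$ gains $\lambda$, and every other candidate gains at most $\lambda$. So $y$ still wins, and $x$ is still above $y$. Repeat until no member of $Y$ is above $y$. ∎

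**Theorem 1.** *For every uniform additive margin rule, CPM, CPMW, CPMS and CPMSW are in $\mathsf P$ for one voter.*

*Proof.* We can try every voter and every $y$, so it suffices to solve CPMW. Any vote that ranks $x$ above $y$ and $Y$ below $y$ gives $y$ the score $T=B_0(y)-\ell(y,x)$.

We build a vote from the top. Let $S$ be the set of candidates placed so far. Call $a\notin S$ *available* in either of the following cases.

- We have $a=y$ and $x\in S$.
- We have $a\ne y$, the score $B_0(a)-\sum_{b\in S}\ell(a,b)$ loses to a score of $T$ for $y$ (taking tie-breaking into account), and $y\in S$ if $a\in Y$.

The normal witnesses are exactly the votes in which each candidate is available when it is placed. Moreover, an available candidate stays available when other candidates join $S$.

The algorithm appends available candidates for as long as it can. If it places them all, it has found a witness. Suppose that it stops at a proper subset $S$. If a normal witness existed, its highest candidate outside $S$ would be available, a contradiction. By Lemma 3, there is then no witness. ∎

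Under Borda, the search problems remain easy when $k$ is unbounded [Dey et al., 2015, Corollary 1]. We show next that they become hard under every other uniform rule.

**Definition 5. (Clique Problem)** Given a graph $\Gamma$ and an integer $s\ge2$, decide whether $\Gamma$ has $s$ pairwise adjacent vertices.

Clique is $\mathsf{NP}$-complete [Karp, 1972] and is $\mathsf W[1]$-hard with parameter $s$ [Downey and Fellows, 1995]. We write $\kappa=\binom s2$ and assume that $\Gamma$ has at least $s$ vertices and at least $\kappa$ edges.

**Theorem 2.** *For every additive margin rule that is uniform but not affine, CPMS and CPMSW with $k$ in the input are $\mathsf{NP}$-complete. They are also $\mathsf W[1]$-hard with parameter $k$.*

*Proof.* There are $t$ and $\lambda>0$ with $\{d(t),d(t+2)\}=\{0,\lambda\}$, and every step at an integer of the parity of $t$ is $0$ or $\lambda$. Let $t^*\in\{t,t+2\}$ satisfy $d(t^*)=\lambda$. Let $\varepsilon\in\{0,1\}$ have the parity of $t+1$. Given a Clique instance, set $k=s$ and

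$$\nu=g(\varepsilon)-g(-\varepsilon),\qquad \mu=\min_{0\le j\le k}\big[g(t^*+1+2k-2j)-g(t^*-1-2k-2j)\big].$$

Then $\nu\in\{0,\lambda\}$, and $\mu$ is a multiple of $\lambda$ between $\lambda$ and $(2k+1)\lambda$.

The candidates are $x$, $y$, the set $E$ of edges of $\Gamma$, and two sets $O$ and $W$ with

$$|O|=|E|+k+1,\qquad |W|=(\mu|O|+\nu)/\lambda-\kappa+1>0.$$

Ties favor $x$ over $y$. We prescribe $D(x,y)=\varepsilon$ and the following margins for the whole profile.

| | $z\in E$ | $z\in W$ | $z\in O$ |
|---|---|---|---|
| $D(x,z)$ | $t+3$ | $t+3$ | $t^*+1+2k$ |
| $D(y,z)$ | $t+1$ | $t+5-2k$ | $t^*-1-2k$ |

The remaining margins are $\pm\varepsilon$. Add sinks by Lemma 2, using $t^*$, $r=2k$ and $A=\{x,y\}$. After at most $k$ replacements, only $x$ or $y$ can win. A uniform $g$ has bounded steps, so the number of sinks is polynomial.

For each vertex $u$, create a *vertex voter* who ranks $x$ first, then $W$ and the edges at $u$, then $y$, and then the rest. If the parity requires it, add one vote with $x$ and $y$ adjacent. Complete the profile by Lemma 1, keeping $x$ and $y$ adjacent in the first vote of each pair. Every voter other than a vertex voter then has at most one candidate between $x$ and $y$.

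Replace the votes of a set $M$, where $|M|\le k$, by votes that rank $x$ above $y$. Let $D'$ denote the new margins. The contest between $x$ and $y$ contributes at most $-\nu$ to $\mathrm{sc}(y)-\mathrm{sc}(x)$. Each other candidate $z$ contributes

$$\psi(z)=g(D'(y,z))-g(D'(x,z)).$$

Let $\beta(z)$ count the voters of $M$ who reported $x\succ z\succ y$. Then

$$D'(y,z)-D'(x,z)\le D(y,z)-D(x,z)+2\beta(z).$$

Since the relevant steps are at most $\lambda$,

$$\psi(z)\le\begin{cases}\lambda\max(0,\beta(z)-1)&\text{if }z\in E,\\ \lambda\max(0,\beta(z)-k+1)&\text{if }z\in W,\\ \lambda\beta(z)&\text{if }z\text{ is a sink.}\end{cases}\tag{2}$$

For $z\in O$ we have $D'(x,z)\ge t^*+1$ and $D'(y,z)\le t^*-1$, so $\psi(z)\le-\lambda$.

Suppose first that $M$ contains fewer than $k$ vertex voters. Counting these voters alone, the bounds (2) sum to at most $\lambda|E|$. Every other member of $M$ adds at most $\lambda$. Hence

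$$\mathrm{sc}(y)-\mathrm{sc}(x)\le\lambda(|E|+k)-\lambda|O|<0.$$

The case $M=\emptyset$ shows that $x$ is the current winner.

Suppose now that $M$ consists of $k$ vertex voters, whose vertices span $e(M)$ edges. If $j$ new votes rank $z\in O$ above $x$, then at least $j$ rank it above $y$. Thus $\psi(z)\le-\mu$, and

$$\mathrm{sc}(y)-\mathrm{sc}(x)\le\lambda e(M)+\lambda|W|-\mu|O|-\nu=\lambda\,(e(M)-\kappa+1).\tag{3}$$

So $y$ can win only if $M$ corresponds to a clique.

It remains to show that equality in (3) can be attained. Put $x$ immediately above $y$ in all $k$ new votes. Put each other candidate $z$ above both in exactly $j_z$ of these votes, where $j_z$ is chosen as follows.

- If $z\in W$, or $z\in E$ and $\beta(z)=2$, then $\psi(z)=d(t+4-2j_z)$. Some $j_z\in\{1,2\}$ makes this $\lambda$.
- If $z\in E$ and $\beta(z)=0$, then $\psi(z)=-d(t+2-2j_z)$. Some $j_z\in\{0,1\}$ makes this $0$.
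- If $z$ is a sink, or $z\in E$ and $\beta(z)=1$, then $\psi(z)=0$ for every $j_z$.
- If $z\in O$, take a $j_z$ that attains $\mu$.

The contest between $x$ and $y$ contributes exactly $-\nu$. For a clique, $y$ therefore leads by $\lambda$ and wins. The reduction runs in polynomial time and has $k=s$, which proves both assertions. ∎

### 4.2 Nonuniform Margin Rules

When positive steps differ, the exchange in Lemma 3 fails. Keeping a candidate above $y$ can hurt $y$ and yet hurt a rival more. We show that any such difference makes detection hard.

Fix a nonuniform $g$. Choose $\sigma\equiv\tau\pmod2$ with $0<d(\sigma)<d(\tau)$, and define the constants

$$p=d(\sigma),\quad q=d(\tau),\quad\delta=q-p,\quad\Delta^{\pm}=g(\tau\pm1)-g(\sigma\pm1),\quad\gamma=\max(|\Delta^+|,|\Delta^-|).$$

Then $\Delta^+=\Delta^-+\delta$. By monotonicity, $\tau>\sigma$ implies $\Delta^+\ge q$ and $\Delta^-\ge p$, while $\tau<\sigma$ implies $\Delta^+\le-p$ and $\Delta^-\le-q$. So $\Delta^+$ and $\Delta^-$ have the same sign, and their absolute values lie in $[p,\gamma]$.

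A *core* consists of a set $A$ of candidates containing $x$ and $y$, margins $D_0$ on $A$ with values in $\{\pm\sigma,\pm\tau\}$, and a rational number $B(a)$ for each $a\in A$. A linear order $\succ$ of $A$ gives the *ideal scores*

$$\varphi(a)=B(a)-\sum_{b\in A,\ b\succ a}\ell(a,b),\qquad\text{where }\ell(a,b)=d(D_0(a,b)).$$

This is (1) with freely chosen initial scores. The next lemma turns a core into an election. The difficulty is that the suspect also ranks the padding candidates and must gain nothing from that freedom.

**Lemma 4.** *From a core with polynomially bounded $B$, we can construct in polynomial time an election on a superset of $A$, with a voter $v$ who ranks $x$ first, such that the following hold.*

*(a) After at most one vote is replaced, all candidates of highest score belong to $A$.*

*(b) Let $v$ cast any vote $\succ$, and compute $\varphi$ from its restriction to $A$. If $a,w\in A$, $a\succ w$, and $a=x$ or $w=y$, then $\mathrm{sc}(a)-\mathrm{sc}(w)\ge\varphi(a)-\varphi(w)-\gamma$.*

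*(c) Every order of $A$ extends to a vote for $v$ under which $\mathrm{sc}(y)-\mathrm{sc}(a)\ge\varphi(y)-\varphi(a)-\gamma$ for all $a\in A$.*

*(d) If the vote of one voter $u\ne v$ is replaced by a vote that ranks $x$ above $w\in A$, then $\mathrm{sc}(x)>\mathrm{sc}(w)$.*

*Proof.* We extend $D_0$, which will give the margins of the voters other than $v$. Put

$$C(a)=B(a)-\sum_{b\in A\setminus\{a\}}g(D_0(a,b)+1).$$

Whatever $v$ casts, the contests inside $A$ give $a$ exactly $\varphi(a)-C(a)$ points. Let $J$ be the least integer with $|C(a)-C(y)|\le pJ$ for all $a\in A$.

Add $R$ *low pads* and $R'$ *high pads*. Against a low pad, $x$ has margin $\sigma$ and $y$ has margin $\tau$. Against a high pad, $x$ has margin $\tau$ and $y$ has margin $\sigma$. On each pad, every other member of $A$ copies the margin of either $x$ or $y$.

The *nominal points* of $a\in A$ from a pad $z$ are $g(D_0(a,z)+1)$ if $z$ is low and $g(D_0(a,z)-1)$ if $z$ is high. Let $\pi(a)$ be their sum over all pads. If $a$ has the margin of $x$ on $i$ low pads and $j$ high pads, then

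$$\pi(a)-\pi(y)=-i\Delta^++j\Delta^-.$$

Let $G_0$ bound $|g(t)|$ for $|t|\le\max(|\sigma|,|\tau|)+3$. Take the least even $R\ge2J\gamma/p$ such that

$$\delta\,(R/2-2-J)>2|A|G_0+2pJ+\gamma.\tag{4}$$

Let $R'$ be an integer nearest to $(R\Delta^++C(x)-C(y))/\Delta^-$. This quotient is at least $Rp/\gamma-J\ge J$, so $R,R'\ge J$. Also, $\pi(x)-\pi(y)$ is within $\gamma/2$ of $C(x)-C(y)$.

Now let $a\notin\{x,y\}$. Since $-\Delta^+$ and $\Delta^-$ have opposite signs, we can take one of $i,j$ to be zero and the other at most $J$ so that $\pi(a)-\pi(y)$ is within $\gamma/2$ of $C(a)-C(y)$. Altogether,

$$\big|(\pi(a)-\pi(w))-(C(a)-C(w))\big|\le\gamma\qquad\text{for all }a,w\in A.\tag{5}$$

Give the pads margins $\pm\sigma$ among themselves, and add sinks by Lemma 2 with $t=\sigma$ and $r=3$.

We realize $D_0$ by Lemma 1. Start with no votes if $\sigma$ is even, and with one vote ending in the low pads if $\sigma$ is odd. Split the low pads into equal halves $P_1$ and $P_2$. When raising the margin of a pair $(a,b)$, let the first vote begin with $P_1\setminus\{a,b\}$ and end with $P_2\setminus\{a,b\}$. Then every vote so far ranks at least $R/2-2$ low pads below all of $A$. Finally, add the voter $v$, who ranks $x$ first, then all pads and sinks, and then the rest of $A$.

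*(a)* After at most one replacement, every margin is within 3 of $D_0$. So Lemma 2 applies.

*(b)* Let $z$ be a pad or a sink. For $b\in A$, put $\xi_b=1$ if $b\succ z$ and $\xi_b=-1$ otherwise. Since $a\succ w$, we have $\xi_a\ge\xi_w$. The contribution of $z$ to $\mathrm{sc}(a)-\mathrm{sc}(w)$ is therefore at least

$$g(D_0(a,z)+\xi_w)-g(D_0(w,z)+\xi_w).\tag{6}$$

If the two margins agree, (6) is zero. Otherwise $z$ is a pad. Because $a=x$ or $w=y$, candidate $a$ then has the margin of $x$, and $w$ has the margin of $y$. For a low pad, (6) is at least $\min(-\Delta^+,-\Delta^-)=-\Delta^+$. For a high pad, it is at least $\min(\Delta^+,\Delta^-)=\Delta^-$. In both cases the bound equals the difference of the nominal points. The pads and sinks thus contribute at least $\pi(a)-\pi(w)$, and (5) gives the claim.

*(c)* Put the high pads at the top, and put the low pads and sinks at the bottom. Each $a\in A$ receives $\pi(a)$ from the pads and a common amount from the sinks. Apply (5).

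*(d)* Let $z$ be a pad or a sink, and define $\xi_x$ and $\xi_w$ from the new vote. The reported vote of $v$ has $x\succ z\succ w$. Hence, whatever $u$ reported, the new margins satisfy

$$D'(x,z)\ge D_0(x,z)+\xi_x,\qquad D'(w,z)\le D_0(w,z)+\xi_w.$$

The lower bounds from the proof of (b) therefore still hold for the pair $x,w$.

There are at least $R/2-2-J$ low pads $z$ that $u$ reported below $w$ and on which $w$ has margin $\tau$. For these, $D'(w,z)=\tau-2+\xi_w\le\tau-1$ and $D'(x,z)\ge\sigma-1$. Each of them contributes at least $-\Delta^-$, which exceeds the nominal difference by $\delta$. The contests inside $A$ contribute at least $-2|A|G_0$. Thus

$$\mathrm{sc}(x)-\mathrm{sc}(w)\ge\pi(x)-\pi(w)+\delta(R/2-2-J)-2|A|G_0.$$

By (5), $\pi(x)-\pi(w)\ge-2pJ-\gamma$. The right side is then positive by (4). ∎

We now encode Clique in a core. Choosing the margin of a pair fixes the losses in both directions, and we know nothing about $d(-\sigma)$ and $d(-\tau)$. The construction therefore relies on at most one of the two losses in each pair.

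**Lemma 5.** *From a Clique instance $(\Gamma,s)$, we can construct in polynomial time a core with polynomially bounded $B$ and the following properties.*

*(i) In every order of $A$, we have $\varphi(x)-\varphi(w)>\gamma$ for each $w\ne y$ below $x$. If $x$ is first, this also holds for $w=y$.*

*(ii) If $\Gamma$ has a clique of size $s$, then some order has $x\succ y$ and $\varphi(y)-\varphi(a)\ge2\gamma$ for all $a\ne y$.*

*(iii) If some order has $x\succ y$ and $\varphi(a)\le\varphi(y)+\gamma$ for all $a\succ y$, then $\Gamma$ has a clique of size $s$.*

*Proof.* Let $A=\{x,y\}\cup U\cup E\cup F\cup H$. The set $U$ contains $L$ copies of each vertex, and $E$ contains $N$ copies of each edge. The set $F$ has three parts $F_0,F_1,F_2$ of size $K$, and $|H|=3K$.

The roles are as follows. For $y$ to catch up with $x$, nearly all of $F\cup H$ must be ranked above $y$. The highest member of $F$ then needs copies of $\kappa$ edges above it. Each of those copies needs most copies of both its endpoints above it. The highest member of $U$ limits the number of vertices used to $s$. The set $H$ keeps members of $U\cup E$ from winning from below $x$.

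Put $Q=\max\{d(\pm\sigma),d(\pm\tau)\}$ and $\eta=3\gamma q/\delta>3\gamma$. In this order, let $N$, $L$ and $K$ be the least integers with

$$\begin{aligned}\delta N&>\eta+Q,\\ L&>(s+1)\rho/\delta+\rho/p,&&\text{where }\rho=\eta+p\kappa N+Q(|E|+1),\\ \delta K&>\eta+2\Lambda,&&\text{where }\Lambda=Q(|U|+|E|+1).\end{aligned}$$

All three are polynomially bounded. Table 3 gives $B$ and the losses. An entry $p$ is obtained by setting $D_0(a,b)=\sigma$, and an entry $q$ by setting $D_0(a,b)=\tau$. No pair is prescribed in both directions. Pairs prescribed in neither direction get margins $\pm\sigma$. Every loss lies in $[0,Q]$.

| $a$ | $b\in U$ | $b\in E$ | $b\in F$ | $b\in H$ | $b=x$ | $B(a)$ |
|---|---|---|---|---|---|---|
| $y$ | $p$ | $p$ | $p$ | $p$ | $p$ | $p(sL+\kappa N+6K+1)+2\gamma$ |
| $x$ | $p$ | $p$ | $q$ | $q$ | | $p(sL+\kappa N)+6qK$ |
| in $H$ | | | $q$ | | | $qK$ |
| in $F_i$ | $p$ | $q$ | $q$ if $b\in F_{i+1}$ | | | $psL+q\kappa N$ |
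| in $E$ | $q$ or $p$ | | | $q$ | | $psL+2\delta L$ |
| in $U$ | | | | $q$ | | $0$ |

**Table 3.** The losses $\ell(a,b)$. A copy of an edge has loss $q$ to the copies of its endpoints and loss $p$ to the rest of $U$. Indices are modulo 3, and blank entries are not prescribed.

Note that $p(sL+\kappa N)\le\Lambda$, and that $B(w)\le\Lambda$ for all $w\in U\cup E\cup F$.

*Proof of (i).* Let $S$ be the set of candidates above $x$, and let $w\ne y$ be below $x$. Put $X=H$ if $w\in U\cup E$, put $X=F_{i+1}$ if $w\in F_i$, and put $X=F$ if $w\in H$. Then

$$\varphi(x)\ge6qK-q|S\cap(F\cup H)|-\Lambda\ge q|X\setminus S|-\Lambda,\qquad\varphi(w)\le B(w)-q|X\cap S|.$$

So $\varphi(x)-\varphi(w)\ge q|X|-B(w)-\Lambda$. This bound equals $2qK-\Lambda$ if $w\in H$, and it is at least $qK-2\Lambda$ otherwise. Both numbers exceed $\gamma$. If $x$ is first, then

$$\varphi(x)-\varphi(y)\ge B(x)-B(y)+p=6\delta K-2\gamma>\gamma.$$

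*Proof of (ii).* Rank first the $sL$ copies of the vertices of the clique, and then the $\kappa N$ copies of its edges. Continue with $F$, $H$, $x$, $y$ and the remaining candidates, in this order.

Then $\varphi(y)=2\gamma$ and $\varphi(x)=0$. A copy of a clique edge loses at least $psL+2\delta L$. A member of $F$ loses at least $psL+q\kappa N$. The members of $H$ and the remaining members of $E$ lose at least $3qK$. Members of $U$ start at $0$. Hence $\varphi(a)\le0$ for every $a\ne y$.

*Proof of (iii).* Let $n_U$ and $n_E$ count the members of $U$ and $E$ above $y$. Let $\bar n$ count the members of $F\cup H$ below $y$. Put

$$\Xi=p(sL-n_U)+p(\kappa N-n_E)\le\Lambda.$$

Since $x\succ y$, we have $\varphi(y)=2\gamma+\Xi+p\bar n$ and $\varphi(x)\ge\Xi+q\bar n$. The hypothesis for $a=x$ gives $\delta\bar n\le3\gamma$. Therefore $\bar n<K$, and

$$\varphi(a)\le3\gamma+p\bar n+\Xi\le\eta+\Xi\qquad\text{for all }a\succ y.\tag{7}$$

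Let $f$ be the highest member of $F\cup H$. It lies above $y$, and only members of $U\cup E\cup\{x\}$ lie above it. If $f\in H$, then $\varphi(f)\ge qK-\Lambda>\eta+\Lambda$, contrary to (7). Hence $f\in F$.

Let $E^*$ be the set of members of $E$ above $f$. Then

$$\varphi(f)\ge p(sL-n_U)+q(\kappa N-|E^*|)-Q.$$

Together with (7) and $n_E\ge|E^*|$, this gives $\delta(\kappa N-|E^*|)\le\eta+Q<\delta N$. So $|E^*|>(\kappa-1)N$, and $E^*$ contains copies of at least $\kappa$ distinct edges.

Let $e\in E^*$, and suppose that exactly $n_e$ copies of its endpoints lie above it. Only members of $U\cup E\cup\{x\}$ lie above $e$, so

$$\varphi(e)\ge p(sL-n_U)+\delta(2L-n_e)-Q|E|.$$

By (7), $\delta(2L-n_e)\le\rho$. Each endpoint of $e$ therefore has at least $L-\rho/\delta>0$ copies above $e$.

In particular, the highest member $u$ of $U$ lies above a member of $E^*$. Only members of $E\cup\{x\}$ can precede $u$, so $\varphi(u)\ge-Q(|E|+1)$. Now (7) gives $n_U\le sL+\rho/p$.

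If the edges represented in $E^*$ had at least $s+1$ endpoints in total, then

$$(s+1)(L-\rho/\delta)\le n_U\le sL+\rho/p,$$

contrary to the choice of $L$. So at least $\binom s2$ edges lie on at most $s$ vertices, and these vertices form a clique of size $s$. ∎

**Theorem 3.** *For every nonuniform additive margin rule, CPM, CPMW, CPMS and CPMSW are $\mathsf{NP}$-complete for one voter. The hardness holds however ties among the highest scores are broken.*

*Proof.* Apply Lemma 4 to the core of Lemma 5. Use $M=\{v\}$ or $k=1$, and name $y$ where the problem requires a candidate. Since $v$ ranks $x$ first, properties (a), (b) and (i) show that $x$ alone has the highest score in the reported profile.

If $\Gamma$ has a clique of size $s$, then (ii), (c) and (a) give a vote for $v$ that ranks $x$ above $y$ and under which $y$ alone has the highest score. All four instances are then positive.

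Conversely, suppose that some voter is a possible manipulator against some candidate $w$. By (a), $w\in A$. By (d), the voter is $v$. By (b) and (i), $w=y$. For each $a\in A$ above $y$ in the witness, (b) gives

$$\varphi(a)-\varphi(y)-\gamma\le\mathrm{sc}(a)-\mathrm{sc}(y)\le0.$$

By (iii), $\Gamma$ has a clique of size $s$. ∎

Applying Theorems 1 and 3 to Table 2 yields the following.

**Corollary 1.** *For one voter, all four problems are in $\mathsf P$ under Dodgson Quick and under Copeland$^\alpha$ with $\alpha\in\{0,\frac12,1\}$. They are $\mathsf{NP}$-complete under Tideman's rule of Table 2 and under Copeland$^\alpha$ for every other rational $\alpha\in[0,1]$.*

Proposition 1 and Theorems 2 and 3 together cover every $g$, which gives a second classification.

**Corollary 2.** *With $k$ in the input, CPMS and CPMSW are $\mathsf{NP}$-complete for every additive margin rule other than Borda.*

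### 4.3 Maximin Voting Rule

Dey et al. [2015, Theorem 4] solve CPM for maximin when $c=1$. We show that the problem is hard for every larger $c$. We reduce from the following problem, which is $\mathsf{NP}$-complete [Fortune et al., 1980].

**Definition 6. (Two Disjoint Paths Problem)** Given a directed graph $\Gamma$ and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

**Theorem 4.** *For maximin with lexicographic tie-breaking, CPM is $\mathsf{NP}$-complete for every fixed $c\ge2$.*

*Proof.* Delete the loops of $\Gamma$ and subdivide every arc. Then $\Gamma$ has no two opposite arcs, and the four terminals are pairwise nonadjacent. We may assume that some arc leaves $s_1$.

The candidates are $x$, $y$ and the vertices. The tie-breaking order begins with $y$ and then $x$. We define *links* $(a,b)$, each with a *demand* $h(a,b)$.

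- The arcs of $\Gamma$ and the pairs $(x,s_1)$ and $(y,x)$ have demand $c$.
- The pair $(a,x)$ has demand $c$ for each vertex $a\notin\{s_1,t_2\}$.
- The pair $(t_1,s_2)$ has demand $1$, and $(t_2,x)$ has demand $c-1$.

No two links are opposite, every candidate has an outgoing link, and no link enters $y$. By Lemma 1, let the voters outside $M$ give each link $(a,b)$ the margin $-6c+2h(a,b)$, and give each unlinked pair the margin $0$.

If $j$ voters of $M$ rank $b$ above $a$, the final margin of the link $(a,b)$ is

$$-5c+2\,(h(a,b)-j)\le-3c.$$

Every ordered pair that is not a link has final margin at least $-c$. So each score is attained on an outgoing link. Call a link *met* if $j\ge h(a,b)$. A candidate scores at most $-5c$ exactly when one of its outgoing links is met. The score of $y$ is always at least $-5c$, with equality when all of $M$ rank $x$ above $y$.

The $c$ voters of $M$ report $x$ first. Then $x$ scores $-3c$, which is the largest possible score, and $y$ scores $-5c$. Hence $x$ is the current winner.

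Suppose that the two paths exist. Let $P_1$ and $P_2$ list their vertices backwards, from $t_i$ to $s_i$. Let $c-1$ voters of $M$ cast $P_1\succ x\succ P_2\succ\cdots$, and let one cast $P_2\succ P_1\succ x\succ\cdots$. Every link of the cycle

$$x\to s_1\to\cdots\to t_1\to s_2\to\cdots\to t_2\to x\tag{8}$$

is met. Every candidate off this cycle is below $x$ in all $c$ votes, so its link to $x$ is met. Thus $y$ scores $-5c$, nobody scores more, and $y$ wins. These votes form a witness.

Conversely, take a witness against some candidate $w$. If $w=s_1$, then $x$ scores $-3c$ and precedes $s_1$ in the tie-breaking order, so $s_1$ cannot win. If $w$ is any other vertex, its link to $x$ is met, so it loses to $y$. Hence $w=y$, and every candidate has a met outgoing link.

Following met links, we find a simple directed cycle, which avoids $y$. Each of the $c$ votes ranks $a$ above $b$ for at least one link $(a,b)$ of this cycle. A met link allows at most $c-h(a,b)$ such votes. The numbers $c-h(a,b)$ along the cycle therefore sum to at least $c$.

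These numbers are $c-1$ for $(t_1,s_2)$, $1$ for $(t_2,x)$, and $0$ for all other links. Since $c\ge2$, the cycle contains both special links. It visits $x$ only once, so it has the form (8), with arcs of $\Gamma$ in the dotted parts. Those two parts are the required paths. ∎

## 5 Conclusion

We have classified the additive margin rules, with lexicographic tie-breaking, in two ways. Assuming $\mathsf P\ne\mathsf{NP}$, a single possible manipulator can be detected efficiently exactly when the rule is uniform, and coalitions of unbounded size can be searched for efficiently exactly when the rule is Borda. Dey et al. showed that detection can be easier than manipulation. The nonuniform rules show that it can also be harder, already for one voter. We have also filled the open maximin entry of their table.

We have not classified CPM and CPMW for two or more suspects under the uniform rules other than Borda. It would also be useful to know how few voters our hardness results need, since the electorates in our reductions grow with the number of candidates.
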